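# Semantic Adaptive and Submodular Width Need Not Be Attained under Weakly Acyclic Dependencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semantic width of a conjunctive query is the infimum of the widths of all equivalent queries. For the standard widths based on tree decompositions, the core attains this infimum. We ask which numbers occur as semantic widths, and whether an optimal reformulation still exists under integrity constraints.

Over a finite schema it always exists for the fractional cover number and for generalized and fractional hypertree width. For adaptive and submodular width it can fail to exist, even under weakly acyclic tuple-generating dependencies, where equivalence is decidable. Under such dependencies, and over all finite schemas, the semantic adaptive widths of Boolean queries are exactly the rationals in $[1,3/2]$ and the upper semicomputable reals above $3/2$. The semantic submodular widths above $3$ are exactly the upper semicomputable reals above $3$. Every value above the respective threshold is realized by a query with no optimal reformulation. Without constraints, every rational $\alpha\ge 19$ is the semantic adaptive and submodular width of a query over a single binary relation.

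**Keywords:** conjunctive queries; semantic optimization; semantic width; adaptive width; submodular width; dependencies

## 1 Introduction

Width measures bound the cost of answering a conjunctive query (CQ). A Boolean CQ of submodular width $w$ [16], for instance, can be answered on a database of size $N$ in time $\tilde O(N^w)$ [2]. Equivalent queries can have very different widths, so an optimizer should look for the narrowest formulation.

Gottlob, Lanzinger and Pichler [11] define the *semantic width* of a query as the infimum of the widths of all equivalent queries. They prove that the core attains it for the fractional cover number and for fractional hypertree, adaptive and submodular width. This extends a result for generalized hypertree width [5], and it led to a characterization of fixed-parameter tractability [7]. In that setting the infimum is only a formality.

With integrity constraints, more queries become equivalent and the core is no longer optimal. Barceló, Figueira, Gottlob and Pieris [3, 4] study acyclicity and generalized hypertree width under constraints. In particular, equivalence to an acyclic query is undecidable under full dependencies [4]. These measures are integer-valued, so an optimal reformulation exists even when it cannot be found. Feier [10] constructs witnesses of bounded semantic submodular width for guarded ontologies. To our knowledge, the following has not been considered.

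**Question.** *Which numbers are semantic widths? Can it happen that every reformulation of a query is beaten by another one?*

We show that this can happen under weakly acyclic dependencies, the standard class with a terminating chase [8]. There is such a set of dependencies and a query whose reformulations have submodular widths approaching $\pi$ from above. The limit can also be $4$, without being attained, or an uncomputable number. We determine all possible values for adaptive width, and all possible values above $3$ for submodular width. The schema depends on the value. The answer has the same form as Hochman and Meyerovitch's description of the entropies of multidimensional shifts of finite type [12].

All reformulations of a query share one schema, so the result requires infinite descending sequences of widths at bounded arity. The known classification of small widths gives no such sequence: Bringmann and Gorbachev [6] show that every submodular width of a graph below $2$ has the form $2-1/k$. We show that, in contrast, every rational $\alpha\ge19$ is both the adaptive and the submodular width of some graph. For separations between these and related widths, see [13].

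Section 2 collects definitions. Section 3 identifies cases in which semantic width is attained and translates Datalog programs into dependencies. Section 4 introduces the hypergraphs we use, called rings, and proves the result for graphs. Section 5 constructs rings whose widths approach a prescribed number. Section 6 shows that no homomorphic image of these rings reaches that number, and derives the main theorems.

## 2 Preliminaries

Schemas are finite and their relation symbols have positive arity. Queries are non-empty Boolean CQs without constants. We identify a query with its canonical database and write $A\to B$ if there is a homomorphism from $A$ to $B$. The hypergraph of a query has one edge for the variables of each atom. Hypergraphs have no isolated vertices. Two vertices are *adjacent* if they share an edge, and cliques and connectivity refer to this relation. Two vertex sets *touch* if they intersect or contain adjacent vertices.

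A *tree decomposition* is a tree with a bag $B_x$ of vertices at each node $x$, such that every edge lies in a bag and the nodes whose bags contain a given vertex form a subtree. For a set function $h$, the *$h$-width* of a hypergraph is the minimum of $\max_x h(B_x)$ over its tree decompositions. The integral edge cover number and the fractional edge cover number $\rho^*$ give the widths $ghw$ and $fhw$.

A *polymatroid* on a hypergraph is, in this paper, a monotone submodular function $h$ on vertex sets with $h(\emptyset)=0$ and $h(e)\le1$ for every edge $e$. The additive ones are the *fractional independent sets*. The *submodular width* $subw$ is the supremum of the $h$-width over all polymatroids [16]. The *adaptive width* $adw$ is the supremum over all fractional independent sets [15]. We have $1\le adw\le subw\le fhw$. We use four standard facts.

* **(F1)** Let $h$ be a polymatroid, and let a random edge contain each vertex $v$ with probability $p_v$. Then $\int_0^1 h(\{v\mid p_v\ge s\})\,ds\le 1$, by convexity of the Lovász extension [14]. Moreover $h\le\rho^*$ [16]. Thus $h\le r/2$ on a clique with $r\ge2$ vertices.
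* **(F2)** Given pairwise touching connected sets, every tree decomposition has a bag that meets all of them [17]. In particular, the nodes whose bags contain a given clique form a non-empty subtree.
* **(F3)** The widths $adw$ and $subw$ are rational and computable. Indeed, each is the maximum of finitely many linear programs, one for every way to select a bag from each possible set of bags (cf. [2]).
* **(F4)** On the structures $(\{0,\dots,l\},\mathit{succ},\mathit{first},\mathit{last})$, Datalog defines every relation of fixed arity that is computable in time polynomial in $l$. This is known when negated input atoms are allowed [1, Chapter 17]. Here those atoms and $\neq$ are definable from the transitive closure of $\mathit{succ}$.

Our Datalog programs have no constants, negation or inequalities, so derived facts are preserved by homomorphisms. A program *accepts* a structure if it derives the nullary fact $\mathit{Goal}$.

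A *tuple-generating dependency* (tgd) is a sentence $\forall\bar x\bar y\,(\varphi(\bar x,\bar y)\to\exists\bar z\,\psi(\bar x,\bar z))$, where $\varphi$ and $\psi$ are conjunctions of atoms. Given a finite set of tgds, form a graph on the argument positions of the schema. For each variable shared by the body and head of a tgd, draw arcs from its body positions to its head positions. Also draw *special* arcs from these body positions to the positions of the existential variables. The set is *weakly acyclic* if no cycle contains a special arc.

We write $q\equiv_\Sigma q'$ if $q$ and $q'$ agree on all finite databases satisfying $\Sigma$. For weakly acyclic $\Sigma$ the chase terminates [8], so this relation is decidable.

A real number is *upper semicomputable* if it is the infimum of a computable sequence of rationals.

## 3 Semantic Width under Constraints

**Definition 1.** For a width $w$, let $\mathtt{sem}_\Sigma\text{-}w(q):=\inf\{w(q')\mid q'\equiv_\Sigma q\}$. This value is *attained* if it equals $w(q')$ for some $q'\equiv_\Sigma q$.

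For $\Sigma=\emptyset$ this is the semantic width $\mathtt{sem}\text{-}w$ of [11]. We first record the restrictions on its values.

**Lemma 2.** *Let $q$ be a query and $\Sigma$ a set of tgds.*

1. *For $w\in\{\rho^*,ghw,fhw\}$, the value $\mathtt{sem}_\Sigma\text{-}w(q)$ is attained and rational.*
2. *The same holds for $w\in\{adw,subw\}$ if the value is less than $3/2$.*
3. *If $\Sigma$ is weakly acyclic and $w\in\{adw,subw\}$, then the value is upper semicomputable.*

*Proof.* Let $r$ be the maximum arity of the schema. A set $X$ with $\rho^*(X)\le c$ has at most $rc$ vertices, and its cover numbers depend only on the intersections of the edges with $X$. Hence the widths in the first item take finitely many values below any bound, all of them rational.

For the second item it suffices to show that $adw<3/2$ implies $adw=fhw$. Suppose there is a chordless cycle of length at least four. Weight $1/2$ on its vertices is a fractional independent set, and every decomposition has a bag with three of them. So $adw<3/2$ forces the adjacency graph to be chordal, and there is a decomposition whose bags are cliques. Let $K$ be a bag maximizing $\rho^*$. By LP duality, some fractional independent set gives $K$ weight $\rho^*(K)$. By (F2), $adw\ge\rho^*(K)\ge fhw$.

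For the third item, enumerate the equivalent queries and apply (F3). ∎

To realize a given value, we need to control all reformulations of a query. Datalog rules cannot be used directly as tgds, because a reformulation could simply contain the intensional facts it needs. We make this expensive by attaching a large clique to every such fact.

**Lemma 3.** *Let $\Pi$ be a Datalog program over the schema of $q$ that accepts $q$. Let $\mathcal A$ be the class of queries $A$ such that $A\to q$ and $\Pi$ accepts $A$. There is a weakly acyclic set $\Sigma$ of tgds, over a larger schema, such that*

1. *$A\equiv_\Sigma q$ for all $A\in\mathcal A$, and*
2. *for every $q'\equiv_\Sigma q$ there is an $A\in\mathcal A$ with $adw(A)\le adw(q')$.*

*Proof.* Choose an integer $m\ge 2\,adw(q)$. The *code* of an intensional atom $R(x_1,\dots,x_r)$ is
$$R_0(z_1)\wedge\bigwedge_{i=1}^r R_i(z_1,x_i)\wedge\bigwedge_{1\le i<j\le m}F_{ij}(z_i,z_j),$$
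with new relation symbols and fresh *code variables* $z_1,\dots,z_m$. In every rule of $\Pi$, replace the intensional atoms by their codes, and quantify the code variables of the head existentially. Add one more tgd whose body is the code of $\mathit{Goal}$ and whose head is $q$, with all variables of $q$ existential.

The resulting set $\Sigma$ is weakly acyclic. Special arcs end in positions of code variables, and no arc leaves such a position.

Let $A\in\mathcal A$. Since $A\to q$, the query $q$ implies $A$. Conversely, suppose $A$ maps into a database satisfying $\Sigma$. By induction on derivations, the database contains a code for the image of every fact that $\Pi$ derives from $A$. So it contains a code of $\mathit{Goal}$ and satisfies $q$. This proves the first item.

Now let $q'\equiv_\Sigma q$. Extend $q$ by a fresh code for every intensional fact over its variables. This database satisfies $\Sigma$ and $q$, so $q'$ maps into it. Let $A$ consist of the atoms of $q'$ over the original schema. The homomorphism shows that $A\to q$, and that every other atom of $q'$ contains at most one variable of $A$. Fractional independent sets of $A$ therefore extend by zero to $q'$, and $adw(A)\le adw(q')$ when $A$ is non-empty.

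Suppose first that $q'$ contains a match of $\bigwedge_{i<j}F_{ij}(z_i,z_j)$. By the same homomorphism, the $m$ matched variables are distinct and occur only in atoms of arity at most two. Giving each of them weight $1/2$ shows $adw(q')\ge m/2\ge adw(q)$. We are done, since $q\in\mathcal A$.

Otherwise we claim that $A\in\mathcal A$. Assume that $\Pi$ does not accept $A$. Let $D$ be $q'$ together with a fresh code for every fact that $\Pi$ derives from $A$. The $F$-atoms of a code are connected, so every match of a code in $D$ is one of the added codes. Hence $D$ satisfies the translated rules, and it satisfies the last tgd vacuously. As $D$ satisfies $q'$, we get $q\to D$ and thus $q\to A$. But then $\Pi$ accepts $A$, a contradiction. ∎

## 4 Rings and Queries over One Binary Relation

A ring is a thick cycle with one heavy clique. A decomposition must cut the cycle somewhere and carry that cut past the clique. The width therefore depends on how heavy all cuts can be at the same time.

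**Definition 4.** A *ring* is a hypergraph with a cyclic sequence $Z,Z',\Lambda_0,\dots,\Lambda_r$ of non-empty vertex sets, where $r\ge1$. The $\Lambda_j$ are its *layers*, and the union of two consecutive sets is a *cell*. We require the following.

* The sets $Z$ and $Z'$ are disjoint from each other and from all layers, and $Z\cup Z'$ is a clique.
* For any two consecutive sets, every vertex of one is equal or adjacent to every vertex of the other.
* Every edge lies in a cell, and the cells containing a given vertex are cyclically consecutive.

**Lemma 5.** *Let $G$ be a ring.*

1. *For every polymatroid $h$ and consecutive cells $C,C'$, the $h$-width of $G$ is at most $h(C\cap C')+\max\{h(D)\mid D\text{ is a cell}\}$.*
2. *Every tree decomposition of $G$ has a bag that contains $Z\cup Z'$ and an entire layer.*

*Proof.* List the cells around the ring from $C'$ to $C$, and add $C\cap C'$ to each. This is a path decomposition, and subadditivity gives the first item.

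For the second item, call a set $\{v_0,\dots,v_r\}$ with $v_j\in\Lambda_j$ a *transversal*. The transversals and the singletons in $Z\cup Z'$ are connected and pairwise touch. By (F2), one bag meets them all. A set that meets every transversal contains a layer. ∎

In our first application, neighboring cuts can pass weight to each other. The width then becomes an average over the whole ring.

**Theorem 6.** *For every rational $\alpha\ge19$ there is a query $q$ over a single binary relation with $\mathtt{sem}\text{-}adw(q)=\mathtt{sem}\text{-}subw(q)=\alpha$.*

*Proof.* Write $\alpha=m+c$ with an integer $m\ge16$ and $3\le c<4$. Choose $n\ge2$ with $nc\in\mathbb Z$. For $0\le t\le n$, let $e_t\in(-\frac14,\frac14]$ be congruent to $tc$ modulo $\frac12$. Then $e_0=e_n=0$. For $t<n$, the number $s_t:=2(c+e_t-e_{t+1})$ is an integer between $6$ and $8$.

Take vertices $p_0,\dots,p_n$. For $t<n$ let
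$$S_t=\{p_t,u_t,u'_t,p_{t+1}\}\cup D_t,$$
where $u_t,u'_t$ are new neighbors of $p_t$, and $D_t$ is a new clique with $s_t-4$ vertices. Add the edge $u_0u'_0$, and join $p_n$ to all of $D_{n-1}$. Take new cliques $L_0,\dots,L_n$ of size $16$ and $Z,Z'$ of size $m$. Completely join consecutive sets in the cyclic sequence
$$Z,\ Z',\ L_0,\ S_0,\ L_1,\ \dots,\ S_{n-1},\ L_n.$$
The resulting graph $G$ is a ring.

**Lower bound.** Put $\mu(p_t)=\frac12+e_t$ and $\mu(u_t)=\mu(u'_t)=\frac12-e_t$. Give weight $\frac14$ to the vertices of the $L_t$, and weight $\frac12$ to all remaining vertices. This is a fractional independent set. We have $\mu(S_t)=s_t/2-e_t+e_{t+1}=c$, as well as $\mu(L_t)=4$ and $\mu(Z\cup Z')=m$. Lemma 5 gives $adw(G)\ge\alpha$.

**Upper bound.** Let $h$ be a polymatroid. A cell meeting $Z\cup Z'$ is a clique with at most $2m$ vertices. Every other cell consists of a $16$-clique and at most $8$ further vertices. By (F1), $h\le m$ on all cells.

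Put $x_0=x_n=\frac12$ and $x_t=h(\{p_t\})$ for $0<t<n$. Submodularity, and (F1) at the two ends, give
$$h(\{p_t,u_t,u'_t\})\le2-x_t,\qquad h(D_t\cup\{p_{t+1}\})\le |D_t|/2+x_{t+1}.$$
Thus $h(S_t)\le s_t/2-x_t+x_{t+1}$. Summing yields $\sum_t h(S_t)\le nc$, so $h(S_t)\le c$ for some $t$. Since $S_t$ is the intersection of two consecutive cells, Lemma 5 gives $subw(G)\le\alpha$.

**The query.** The graph $G$ has a Hamiltonian path. Traverse $Z$ and $Z'$. For each $t<n$, traverse $L_t$ interleaved with $S_t\setminus\{p_{t+1}\}$, starting in $L_t$ and ending in $S_t$. Finish with $L_n$ and $p_n$.

Orient all edges forward along this path, and let $q$ be the resulting query. An acyclic digraph with a directed Hamiltonian path has only the identity endomorphism, so $q$ is a core. By [11], the semantic adaptive and submodular width of a core equal its own. ∎

## 5 Rings with a Prescribed Limit

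Fix an upper semicomputable $\alpha>3/2$ for this section and the next. We construct rings $G_n$ of bounded arity whose widths approach $\alpha$ from above. We often write unions by juxtaposition.

**Parameters.** Let $k=1$ if $\alpha>3$, and $k=2$ otherwise. Choose a rational $\theta\in(0,1)$ with $k\alpha/3\ge1+3\theta$, and put $\delta=\theta/20$. Choose a rational $a$ such that
$$\Delta:=3a-\alpha\in(0,\delta/4).$$
Then $a>1/2$ and $ka-2\delta\ge1+2\theta$.

Fix a machine enumerating rationals with infimum $\alpha$. Let $\beta_n$ be the least number it outputs within $n$ steps, or $3a$ if there is none. Put
$$\alpha_n=\min\{3a,\ \beta_n+1/n\},\qquad \Delta_n=3a-\alpha_n.$$
Then $\alpha_n>\alpha$, $\alpha_n\to\alpha$ and $0\le\Delta_n<\Delta$.

For each $n$ we define numbers $z_0,\dots,z_n$ and *digits* $d_0,\dots,d_{n-1}$ by
$$z_0=0,\qquad z_{t+1}=\lambda_tz_t-k\Delta_n-d_t.\tag{1}$$
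Here $\lambda_0=0$ and $d_0=-2\delta$. For $t\ge1$ let $\lambda_t=2$ and $\xi_t=z_t-k\Delta_n$. Choose $d_t=\delta$ if $\xi_t<3\delta/2$, and $d_t=2\delta$ otherwise.

We have $\xi_1=2\delta-2k\Delta_n\in[\delta,2\delta]$ and $\xi_{t+1}=2\xi_t-d_t$. So all $\xi_t$ lie in $[\delta,2\delta]$, and all $z_t$ lie in $[0,3\delta]$. The digits are computable in time polynomial in $n$.

**The rings.** The vertex set of $G_n$ consists of disjoint *parts* $Z$, $Z'$, $X_t,P_t,Y_t$ $(0\le t\le n)$ and $I_t$ $(0\le t<n)$. All parts have the same size $M$, which is fixed below. Call $K_t=X_tP_tY_t$ a *gate*. Put
$$S_t=Q_t=P_tI_tP_{t+1}\ \text{ if }k=1,\qquad S_t=P_tI_t,\quad Q_t=S_tX_{t+1}P_{t+1}\ \text{ if }k=2.$$
The layers are
$$X_0P_0,\ P_0Y_0,\ S_0,\ X_1P_1,\ P_1Y_1,\ \dots,\ S_{n-1},\ X_nP_n,\ P_nY_n.$$
Thus $Q_t$ is a disjoint union of $k$ layers and lies in a cell. The edges will enforce
$$h(C)\le2a\quad\text{for every cell }C,\tag{2}$$
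$$h(Q_t)+\lambda_t\theta\,h(P_t)-\theta\,h(P_{t+1})\le ka+d_t\quad\text{for }0\le t<n.\tag{3}$$

For additive $h$, divide each inequality by its right-hand side. It becomes $\sum_W\gamma_Wh(W)\le1$, where $W$ ranges over the parts in $C$ or $Q_t$. The coefficients $\gamma_W$ are rationals in $(0,1]$, taken from a finite set independent of $n$. Choose $M$ so that every $\gamma_WM$ is an integer of at least $2$. For each inequality, add as edges all sets that consist of exactly $\gamma_WM$ vertices from each of its parts $W$.

Every cell is now a clique, and $G_n$ is a ring. Every layer is the intersection of two consecutive cells. Non-negative vertex weights that are constant on each part form a fractional independent set exactly if they satisfy (2) and (3). We specify such weights by their totals on the parts.

**Lemma 7.** *We have $\alpha_n\le adw(G_n)\le\alpha_n+2a/n$. If $k=1$, the same bounds hold for $subw(G_n)$.*

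*Proof.* Give $P_t$ weight $z_t/\theta\le3/20$, and give each of $Z$ and $Z'$ weight $a$. Choose the other weights so that every layer has weight $a-\Delta_n$. All weights are non-negative and (2) holds. By (1), the inequalities (3) hold with equality. Lemma 5 gives $adw(G_n)\ge3a-\Delta_n=\alpha_n$.

For the upper bound, let $h$ be a polymatroid, which we assume additive if $k=2$. For each inequality, apply (F1) to a uniformly random one of its edges. This gives (2), and it gives (3) when $h$ is additive. For $k=1$ it gives
$$(1-\theta)h(S_t)+\theta\,h(P_tI_t)+\lambda_t\theta\,h(P_t)\le ka+d_t,$$
which implies (3) because $h(P_tI_t)\ge h(S_t)-h(P_{t+1})$.

Let $a-\Delta_n+\sigma$ be the least value of $h$ on a layer. By Lemma 5, the $h$-width is at most $\alpha_n+\sigma$. Suppose $\sigma>0$. Then $h(Q_t)\ge k(a-\Delta_n)+\sigma$. By (1) and (3), the numbers $y_t=\theta h(P_t)-z_t$ satisfy $y_{t+1}\ge\lambda_ty_t+\sigma$. Since $\lambda_0=0$, induction gives $y_n\ge n\sigma$. Finally $y_n\le2a$ by (2), so $\sigma\le2a/n$. ∎

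**A common schema.** Put $\varepsilon=\Delta/(4M)$ and $b=a-\Delta-\varepsilon/2$, so that
$$2a+b+\varepsilon=\alpha+\varepsilon/2.\tag{4}$$
Fix $\ell\ge2$ with $(\ell-1)\varepsilon/2\ge3\delta$. Some value of the tuple $(d_1,\dots,d_\ell,\ d_{n-1},\ n\bmod3)$ occurs for infinitely many $n\ge\ell+3$. Let $\mathcal N$ be the set of these $n$. Membership in $\mathcal N$ is decidable in time polynomial in $n$. From now on, $n$ ranges over $\mathcal N$.

*Block* $t$ of $G_n$ is $K_tI_t$ for $t<n$, and block $n$ is $K_n$. The *neck* consists of $Z$, $Z'$ and the blocks $t<\ell$. Number the vertices of each part from $1$ to $M$. The *position* of a vertex is the letter of its part together with its number.

Every neck vertex gets a color of its own. A vertex in block $t\ge\ell$ gets the color
$$(\text{position},\ t\bmod3,\ d_{t-1},\ d_t),$$
where the third entry is replaced by "first" if $t=\ell$, and the fourth by "last" if $t=n$.

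The *frame* consists of the neck, $K_\ell$ and $K_n$, with all edges they contain. For $\ell\le t<n$, *link* $t$ consists of $K_tI_tK_{t+1}$, with all edges it contains. The following properties are immediate.

* Every edge lies in the frame or in a link.
* The colored frame is the same for all $n$, and each of its colors occurs only once in $G_n$.
* The colors within a link are distinct. Links with the same digit have the same edges, position by position.

For each color set of an edge of some $G_n$, introduce a relation symbol whose arguments are indexed by these colors. This gives a finite schema and turns every $G_n$ into a query. Let $q$ be the query whose variables are the colors and which has, for each symbol, the one atom listing its colors. Then $G_n\to q$.

If $A\to q$, the homomorphism is unique and colors the variables of $A$. Homomorphisms between such queries preserve colors. A fractional independent set of $q$ induces one on every such $A$.

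The weights in Lemma 7 do not depend on colors alone, so they need not survive a homomorphism. The next weights do. They make the neck slightly lighter and the other layers heavier.

**Lemma 8.** *The query $q$ has a fractional independent set $\omega$ such that, in every $G_n$:*

1. *In every block $t\ge\ell$, each vertex has weight at least $\varepsilon$, and $\omega(X_tP_t)=\omega(Y_t)=a$. If $t<n$, then also $\omega(I_t)\ge b+\varepsilon$.*
2. *The sets $Z$, $Z'$, $I_{\ell-1}$ and all layers before $S_{\ell-1}$ have weight at least $b$.*

*Proof.* Use the numbers $z_t$ and $\Delta_n$ of one fixed member of $\mathcal N$. For $t<\ell$ put $z'_t=\max\{0,z_t-t\varepsilon/2\}$ and $\omega(P_t)=z'_t/\theta$. Note that $z'_{\ell-1}=0$.

For $t\ge\ell$ put $\omega(P_t)=\Delta/4$ and $\omega(X_tP_t)=\omega(Y_t)=a$. Give weight $b$ to $Z$, $Z'$ and every layer before $S_{\ell-1}$. Give weight $a$ to every $S_t$ with $t\ge\ell-1$.

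These weights are non-negative and depend only on colors. For $t\ge\ell-1$ we have $\omega(I_t)\ge a-\Delta/2\ge b+\varepsilon$, so both items hold. Every edge of $q$ comes from an edge of some $G_n$, so it remains to check (2) and (3).

The only layers heavier than $a$ are the $P_tY_t$ with $t\ge\ell$. Their cells are $K_t$ and $Y_tS_t$, of weight $2a$, and $P_nY_nZ$, of weight $\Delta/4+a+b\le2a$. This gives (2).

For $t\ge\ell-1$, the left side of (3) is at most $ka+\theta\Delta/4\le ka+\delta$. For $t<\ell-1$ it is $kb+\lambda_tz'_t-z'_{t+1}$. If $t\ge1$ and $z'_t=0$, this is at most $ka\le ka+d_t$. Otherwise $z'_t=z_t-t\varepsilon/2$. Using $b\le a-\Delta_n-\varepsilon/2$, the left side is then at most
$$k(a-\Delta_n)+\lambda_tz_t-z_{t+1}+(t+1-k-\lambda_tt)\,\varepsilon/2.$$
The last term is not positive, and the rest equals $ka+d_t$ by (1). ∎

## 6 Homomorphic Images of Rings

A Datalog program that accepts $G_n$ also accepts every query into which $G_n$ maps. Identifying variables or adding atoms can lower the width. We show that it cannot lower the width to $\alpha$.

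Call a query $A$ *narrow* if $A\to q$ and $adw(A)<\alpha+\varepsilon/2$. By (4), a narrow query has a tree decomposition with
$$\omega(B_x)<2a+b+\varepsilon\quad\text{for all nodes }x.\tag{5}$$
We fix one such decomposition for each narrow $A$.

An *$X$-piece*, *$Y$-piece* or *$I$-piece* of $A$ is the image of a set $X_tP_t$, $Y_t$ or $I_t$, respectively, under a homomorphism into $A$ from a link containing that set. Pieces are cliques. Pieces of different kinds are disjoint, as they have different colors.

**Lemma 9.** *Let $A$ be narrow. Its pieces can be given integer heights $\eta$ such that, whenever $U$ and $U'$ lie in a common bag,*
$$\eta(U')-\eta(U)=\begin{cases}1&\text{if $U$ is an $X$-piece and $U'$ a $Y$-piece,}\\-1&\text{if $U$ is a $Y$-piece and $U'$ an $X$-piece,}\\0&\text{otherwise.}\end{cases}$$

*Proof.* By Lemma 8 and (5), no bag contains pieces of all three kinds. So the conditions within a single bag have a solution. Use heights $0$ and $1$ if the bag contains both $X$- and $Y$-pieces, and height $0$ otherwise.

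Process the tree from a root downward. The bags containing a piece form a subtree. Hence, at each new node, all pieces of its bag that already have a height lie in the parent's bag. Their heights obey the stated differences, so they differ from the local solution by one common constant. Shift the local solution by this constant and use it for the remaining pieces. ∎

The sets $K_t$, $Y_tI_t$ and $I_tX_{t+1}P_{t+1}$ are cliques. Thus every homomorphism $f$ from link $t$ into a narrow query satisfies
$$\eta(f(Y_t))=\eta(f(I_t))=\eta(f(X_{t+1}P_{t+1}))=\eta(f(X_tP_t))+1.\tag{6}$$

The next lemma is the main step. A shortcut between distant blocks would have to pass through a bag that is already filled by a gate and a cut of the neck.

**Lemma 10.** *If $A$ is narrow and $G_n\to A$, then $adw(A)\ge adw(G_n)$.*

*Proof.* Let $f$ be the homomorphism. For a clique $C$ of $G_n$, let $\tau(C)$ be the subtree of nodes whose bags contain $f(C)$. Consider the sequence
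$$X_\ell P_\ell,\ Y_\ell,\ I_\ell,\ X_{\ell+1}P_{\ell+1},\ \dots,\ X_nP_n,\ Y_n.$$
The subtrees of consecutive members intersect. By Lemma 9 and (6), we may shift $\eta$ so that $f(X_tP_t)$ has height $t$, while $f(Y_t)$ and $f(I_t)$ have height $t+1$.

**There are no shortcuts.** Let $u$ lie in block $i\ge\ell$ and $v$ in block $j\ge i+2$. Suppose that $f(u)$ and $f(v)$ are equal or adjacent. Choose $g\in\{i+1,i+2\}$ with $g<j$ and $g\not\equiv j\pmod3$.

Let $L$ be the union of the subtrees of the members strictly before $X_gP_g$. Let $R$ be the union for the members from $Y_g$ onward. Both are subtrees. The members defining $L$ have height at most $g$, and those defining $R$ have height at least $g+1$. By Lemma 9, a common node would require an $X$-piece of height $g$ among the former. There is none, so $L$ and $R$ are disjoint.

Let $x$ be the node of $R$ closest to $L$. Every subtree that meets both $L$ and $R$ contains $x$. We apply this three times.

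* The subtree $\tau(X_gP_g)$ meets both. So $B_x$ contains $f(X_gP_g)$, and also the image of a member defining $R$. By Lemma 9 the latter is a $Y$-piece of height $g+1$, so it is $f(Y_g)$. Thus $B_x$ contains $f(K_g)$, which has weight $2a$.
* Take the subtrees of $Z$, $Z'$, the layers before $S_{\ell-1}$, and $I_{\ell-1}$. Their union is connected and meets both $\tau(Y_n)\subseteq R$ and $\tau(X_\ell P_\ell)\subseteq L$. By Lemma 8, $B_x$ contains vertices with neck colors of total weight at least $b$.
* The union $\tau(\{u\})\cup\tau(\{v\})$ is connected. It meets $\tau(Y_i)\subseteq L$ and $\tau(Y_j)\subseteq R$, because $Y_i\cup\{u\}$ and $Y_j\cup\{v\}$ are cliques. So $B_x$ contains $f(u)$ or $f(v)$, which has weight at least $\varepsilon$.

The three contributions have disjoint color sets, since $g\not\equiv i,j\pmod 3$. Their sum contradicts (5).

**The image is a faithful copy.** Distinct vertices of equal color lie outside the neck, in blocks at distance at least three. Hence $f$ is injective. We claim that, for every edge $e$ of $A$, the set $U=f^{-1}(e)$ lies in an edge of $G_n$. We may assume $U\ne\emptyset$.

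The edge $e$ has the same colors as an edge $e'$ of some $G_{n'}$. If $e'$ lies in the frame, then $U$ lies in the same frame edge of $G_n$, since frame colors occur only once.

Otherwise $e'$ lies in some link $t'$. All vertices of $U$ then lie outside the neck, in blocks congruent to $t'$ or $t'+1$ modulo $3$. As there are no shortcuts, $U$ lies within blocks $t$ and $t+1$ for a single $t\equiv t'\pmod 3$. The color of any vertex of $U$ shows that $\ell\le t<n$, and that link $t$ of $G_n$ has the same digit as link $t'$ of $G_{n'}$. So $U$ lies in the edge of link $t$ that corresponds to $e'$. This proves the claim.

Consequently, every fractional independent set of $G_n$ can be moved along $f$ and extended by zero to one of $A$. Every tree decomposition of $A$ pulls back to one of $G_n$ with the same bag weights. The lemma follows. ∎

Heights also ensure that a Datalog program can safely use the links as a counter.

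**Lemma 11.** *There is a Datalog program $\Pi$ that accepts $G_n$ for all $n\in\mathcal N$, and such that every narrow query $A$ accepted by $\Pi$ satisfies $G_n\to A$ for some $n\in\mathcal N$.*

*Proof.* Up to color-preserving isomorphism there are finitely many links, which we call *types*. By (F4), there is a program $\Pi_0$ with the following behavior on the successor structure over $\{0,\dots,l\}$. It derives $\mathit{Type}_\gamma(i)$ exactly if $n=\ell+l\in\mathcal N$, $i<l$, and link $\ell+i$ of $G_n$ has type $\gamma$.

The program $\Pi$ works with tuples of length $3M$, indexed by the positions of a gate. Let $\mathit{Link}_\gamma(\bar x,\bar y)$ say that a link of type $\gamma$ maps into the input, with its two gates sent to $\bar x$ and $\bar y$. Let $\mathit{Frame}(\bar u,\bar v)$ say that the frame maps into the input, with $K_\ell$ sent to $\bar u$ and $K_n$ to $\bar v$. Each of these predicates is defined by a single rule.

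For a pair with $\mathit{Frame}(\bar u,\bar v)$, define a structure $\mathfrak S$. Its elements are the tuples on non-empty directed $\mathit{Link}$-walks from $\bar u$ to $\bar v$. Its relation $\mathit{succ}$ is the union of the $\mathit{Link}_\gamma$ on these tuples, and $\mathit{first}=\{\bar u\}$ and $\mathit{last}=\{\bar v\}$. This structure is definable in Datalog, with $\bar u,\bar v$ carried along as parameters.

The program $\Pi$ runs $\Pi_0$ on $\mathfrak S$. It accepts if, for some such pair, there is a walk $\bar u=\bar x_0,\dots,\bar x_l=\bar v$ with $l\ge1$ in which each step satisfies
$$\mathit{Link}_\gamma(\bar x_i,\bar x_{i+1})\wedge\mathit{Type}_\gamma(\bar x_i)\quad\text{for some }\gamma.$$

On input $G_n$, take $\bar u=K_\ell$ and $\bar v=K_n$. The map $i\mapsto K_{\ell+i}$ is a homomorphism from the successor structure over $\{0,\dots,n-\ell\}$ into $\mathfrak S$. It preserves the derived $\mathit{Type}$-facts, so $\Pi$ accepts.

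Now suppose that $\Pi$ accepts a narrow $A$ through a walk of length $l$. Map each element of $\mathfrak S$ to the height of its $X$-piece minus the height of the $X$-piece of $\bar u$. By (6), this is a homomorphism from $\mathfrak S$ to the successor structure over $\{0,\dots,l\}$, and it sends $\bar x_i$ to $i$. It preserves the $\mathit{Type}$-facts. Hence $n=\ell+l\in\mathcal N$, and step $i$ of the walk is witnessed by a homomorphism from link $\ell+i$ of $G_n$.

The frame and the links overlap only in gates, where the witnessing homomorphisms agree. Together they give $G_n\to A$. ∎

**Theorem 12.** *For every upper semicomputable $\alpha>3/2$ there are a finite schema, a query $q$ and a weakly acyclic set $\Sigma$ of tgds such that $\mathtt{sem}_\Sigma\text{-}adw(q)=\alpha$, and this value is not attained. If $\alpha>3$, then also $\mathtt{sem}_\Sigma\text{-}subw(q)=\alpha$, and this value is not attained either.*

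*Proof.* Take $q$ from Section 5 and $\Pi$ from Lemma 11. Since $G_n\to q$, the program accepts $q$. Let $\mathcal A$ and $\Sigma$ be given by Lemma 3.

Every $A\in\mathcal A$ has $adw(A)>\alpha$. If $A$ is not narrow, this holds by definition. If it is narrow, Lemmas 11, 10 and 7 give $adw(A)\ge\alpha_n>\alpha$ for some $n$. By Lemma 3, every $q'\equiv_\Sigma q$ therefore satisfies $subw(q')\ge adw(q')>\alpha$.

On the other hand, $G_n\equiv_\Sigma q$ for all $n$ in the infinite set $\mathcal N$. By Lemma 7, their adaptive widths tend to $\alpha$. If $\alpha>3$, so do their submodular widths. ∎

**Theorem 13.** *Let $q$ range over all queries and $\Sigma$ over all weakly acyclic sets of tgds, over all finite schemas.*

* *The values of $\mathtt{sem}_\Sigma\text{-}adw(q)$ are exactly the rationals in $[1,3/2]$ and the upper semicomputable reals greater than $3/2$.*
* *The values of $\mathtt{sem}_\Sigma\text{-}subw(q)$ greater than $3$ are exactly the upper semicomputable reals greater than $3$.*

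*Proof.* By Lemma 2 and Theorem 12, it remains to realize each rational $p/r\in[1,3/2]$, where we may assume $r\ge2$. Take the self-join-free query whose edges are all $r$-element subsets of a $p$-element set. It is a core, and its variables form a clique with $\rho^*=p/r$. Its adaptive width is therefore $p/r$, and by [11] so is its semantic adaptive width for $\Sigma=\emptyset$. ∎

## 7 Conclusion & Future Work

Without constraints, the five measures studied in [11] behave alike: the core is optimal for all of them. Under weakly acyclic tgds they split into two groups. The fractional cover number and the two hypertree widths always have an optimal reformulation, whereas adaptive and submodular width need not. Theorem 12 concerns the widths of reformulations. It does not give a lower bound on the time needed to answer $q$ on databases satisfying $\Sigma$.

The graphs of Theorem 6 do come with a matching reduction. The *clique embedding power* of Fan, Koutris and Zhao [9] is the supremum of $s/r$ over all lists of $s$ pairwise touching connected sets such that each edge meets at most $r$ of them. They show that it is at most the submodular width. They also show that such a list reduces $s$-clique detection in $N$-vertex graphs to answering the self-join-free query on a database of size $O(N^r)$.

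**Corollary 14.** *For every rational $\alpha\ge19$ there is a graph whose clique embedding power, adaptive width and submodular width all equal $\alpha$.*

*Proof.* Take $G$ and $\mu$ from the proof of Theorem 6, and choose a positive integer $r$ such that $r\mu$ is integral. In $G-(Z\cup Z')$, every set separating $L_0$ from $L_n$ contains a layer. By Menger's theorem there are $rc$ paths from $L_0$ to $L_n$ that use each vertex $v$ at most $r\mu(v)$ times. Add $r/2$ copies of each singleton in $Z\cup Z'$. These $r\alpha$ sets pairwise touch, and each edge meets at most $r$ of them. ∎

Three questions remain open. First, we do not know which irrational numbers between $3/2$ and $3$ are semantic submodular widths. Our upper bound in that range uses additivity. Second, Lemma 3 relies on existential variables, and we do not know whether full tgds or functional dependencies can also prevent an optimal reformulation. Third, we have not optimized the constant $19$. By [6] it cannot be lowered below $2$, and it would be interesting to know whether every rational above $2$ is the submodular width of a graph.
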